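\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Sliced Wasserstein metrics in dimension $d\ge 2$\\ need at least $2d$ continuous real slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sliced Wasserstein distance compares probability measures on $[0,1]^d$ through their images under maps into a space of low dimension. We ask how many fixed continuous maps, linear or not, are needed for it to be a metric, or equivalently to induce the Wasserstein topology. By Kolmogorov's superposition theorem, $2d+1$ real-valued maps are enough. We prove that, for $d\ge2$, fewer than $2d$ never are: any $N\le 2d-1$ continuous functions fail to distinguish two disjoint clouds of at most $2^N$ points each. Hence superpositions with fewer than $2d$ fixed continuous inner functions are not even dense, whereas Sternfeld's classical lower bound concerns exact representation. For maps into $\R^k$ with $k<d$, the least number is $\lfloor 2d/k\rfloor$ or $\lfloor 2d/k\rfloor+1$. We do not decide between these two values.
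\end{abstract}

\noindent{\bf Keywords:} optimal transport, sliced Wasserstein metric, Cram\'er--Wold theorem, Kolmogorov superposition, cohomological dimension

\section{Introduction}

For $p\ge1$, the Wasserstein distance between two probability measures on $\R^d$ is
\[
\Wc_p(\mu,\nu):=\inf_{\gamma}\left(\int |x-y|^p\,\gamma(dx,dy)\right)^{1/p},
\]
where $\gamma$ runs over the couplings of $\mu$ and $\nu$. It is expensive to compute in high dimension, while on the line it reduces to sorting. The sliced and max-sliced metrics \cite{RPDB,Desh} therefore compare the one-dimensional projections of $\mu$ and $\nu$. Bayraktar and Guo \cite{BG} proved that both induce the same topology as $\Wc_p$. They also asserted that the max-sliced metric of order one is strongly equivalent to $\Wc_1$. This fails for $d\ge2$, and the sharp H\"older comparisons that replace it are now known \cite{BoG,CFMW,NWS,Z}.

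All these results use a continuum of projections, whereas a computation uses finitely many. A fixed finite set of linear projections never gives a metric when $d\ge2$, see \cite{Heppes}. Nonlinear slices have been proposed as a more expressive substitute \cite{KNSBR,LMMN}, partly in the hope of needing fewer of them. This leads to the question studied here: \emph{how many continuous slices are needed for the topological equivalence of \cite{BG} to survive?} Continuity matters, since a single Borel injection into $\R$ determines every measure.

As in \cite{BG}, duality turns the question into one of approximation. Continuous functions $\phi_1,\dots,\phi_N$ on the cube give a metric if and only if the superpositions
\begin{equation}\label{eq:sup}
\sum_{1\le q\le N} g_q\big(\phi_q(x)\big),\qquad g_q\mbox{ continuous},
\end{equation}
are dense in $C([0,1]^d)$. Kolmogorov \cite{Kol} found $2d+1$ inner functions for which every continuous function has the form \eqref{eq:sup}, and Fridman \cite{Fri} made them Lipschitz. For $d\ge2$, no finite family of real $C^1$ functions gives density \cite{VH}. The question is thus about nonsmooth slices, for which transversality is not available.

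The closest earlier result is the theorem of Sternfeld \cite{St}, see also Levin \cite{Levin}: for $d\ge2$, if every continuous function is \emph{equal} to a sum \eqref{eq:sup}, then $N\ge 2d+1$. Its proof produces signed measures whose slices are small compared with their total variation. Their slices need not vanish, so it does not say whether the sums \eqref{eq:sup} can be dense. For density, the only lower bound we are aware of is the elementary one, $N\ge d+1$, which follows from invariance of domain.

This paper raises that bound to $2d$. Theorem \ref{thm:main} shows that, for $d\ge2$, any $2d-1$ continuous functions give identical slices to two disjoint finite point clouds. The least number of real slices is therefore $2d$ or $2d+1$. The same theorem determines the least number of $\R^k$-valued slices to within one, for every $k<d$. The remaining gap of one slice is left open.

The value $2d$ is suggested by a count. A signed configuration of $n$ points has $dn$ coordinates, and cancelling its points in pairs in one real slice costs $n/2$ equations. We turn this count into a proof by imposing the slices one at a time. Each step replaces a family of configurations by its fibre square, whose dimension is bounded from below by a Borsuk--Ulam argument. The main difficulty is that the two copies of a point may coincide and cancel. It is overcome by working with a family that has as few points as possible. The last slice is treated by combining configurations from two disjoint regions.

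Repeated doubling is a topological counterpart of the Cauchy--Schwarz arguments of Erd\H{o}s \cite{Erdos} and Host and Kra \cite{HK}. The estimate for a single fibre square uses classical ideas of Yang \cite{Yang} and Haefliger \cite{Hae}.

Section \ref{sec:main} defines the sliced distances and states the results, and Section \ref{sec:proof} proves them. The topological lemma is proved in the Appendix.

\section{Main Results}\label{sec:main}

\subsection{Preliminaries on the Wasserstein Metric}

Set $Q:=[0,1]^d$, and let $\Pc(Q)$ be the set of Borel probability measures on $Q$. Throughout, $1\le p<\infty$. On the probability measures over any compact subset of a Euclidean space, $\Wc_p$ metrizes weak convergence \cite[Chapter 6]{Villani}. In particular, $(\Pc(Q),\Wc_p)$ is compact.

We write $\phi_\#\sigma$ for the image of a signed measure $\sigma$ under a map $\phi$. For a nonempty finite set $A$, we write $\mu_A$ for the uniform probability measure on $A$. All balls have positive radius.

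\subsection{Finitely Sliced Wasserstein Distances}

\begin{definition}
An \emph{$(N,k)$-slicing} is a family $\Phi=(\phi_1,\dots,\phi_N)$ of $N\ge1$ continuous maps $\phi_q:Q\to\R^k$. For $\mu,\nu\in\Pc(Q)$, set
\[
\Wc_p^{\Phi}(\mu,\nu):=\max_{1\le q\le N}\Wc_p\big((\phi_q)_\#\mu,(\phi_q)_\#\nu\big).
\]
\end{definition}

This is always a pseudometric. Replacing the maximum by an $\ell^p$ average changes it by a factor of at most $N^{1/p}$, so the sliced and max-sliced versions need not be distinguished.

\begin{proposition}\label{prop:equiv}
For an $(N,k)$-slicing $\Phi$, the following are equivalent.
\begin{enumerate}
\item[{\rm (a)}] $\Wc_p^\Phi$ is a metric on $\Pc(Q)$.
\item[{\rm (b)}] For all $\mu^n,\mu\in\Pc(Q)$, one has $\Wc_p^\Phi(\mu^n,\mu)\to0$ if and only if $\Wc_p(\mu^n,\mu)\to0$.
\item[{\rm (c)}] The sums \eqref{eq:sup} with $g_q\in C(\R^k)$ are dense in $C(Q)$.
\end{enumerate}
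\end{proposition}

\begin{proof}
Continuous maps preserve weak convergence, so the identity from $(\Pc(Q),\Wc_p)$ to $(\Pc(Q),\Wc_p^\Phi)$ is continuous. Under (a), it is a continuous bijection from a compact space onto a Hausdorff space, which gives (b). Constant sequences show that (b) implies (a).

By the Hahn--Banach and Riesz theorems, (c) fails exactly when some nonzero signed measure $\sigma$ satisfies $(\phi_q)_\#\sigma=0$ for all $q$. Such a $\sigma$ has total mass zero, so it is a multiple of a difference of two distinct probability measures. Thus (c) fails exactly when (a) fails.
\end{proof}

\subsection{Main Results}

Let $N^*(d,k)$ be the least $N$ for which some $(N,k)$-slicing has the properties in Proposition \ref{prop:equiv}. By (c), it does not depend on $p$. Part (i) below is a direct consequence of the Kolmogorov--Fridman theorem. The new statements are (ii) and (iii).

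\begin{theorem}\label{thm:main}
Let $1\le k<d$.

\smallskip
\noindent{\rm (i)} If $Nk\ge 2d+1$, there is an $(N,k)$-slicing $\Phi$ by $1$-Lipschitz maps such that $\Wc_p^\Phi$ is a metric on $\Pc(Q)$ inducing the topology of $\Wc_p$.

\smallskip
\noindent{\rm (ii)} If $(N+1)k\le 2d$, no $(N,k)$-slicing gives a metric. More precisely, for every $(N,k)$-slicing $\Phi$ and every open ball $U\subset Q$, there are disjoint sets $A,B\subset U$ with $1\le |A|=|B|\le 2^N$ such that
\[
(\phi_q)_\#\mu_A=(\phi_q)_\#\mu_B,\qquad 1\le q\le N.
\]

\noindent{\rm (iii)} If $(N+1)k\le 2d$, then for every $(N,k)$-slicing some monomial of degree at most $2^N$ is not a pointwise limit of sums $\sum_q g_q\circ\phi_q$, even when the $g_q:\R^k\to\R$ are arbitrary functions.

\smallskip
\noindent Consequently,
\[
\lfloor 2d/k\rfloor\le N^*(d,k)\le\lfloor 2d/k\rfloor+1,
\]
and in particular $2d\le N^*(d,1)\le 2d+1$ for all $d\ge2$.
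\end{theorem}

\begin{remark}
(a) The proof of (ii) uses the slices only on $U$. The conclusion therefore holds on $\R^d$ and on every $d$-dimensional manifold.

(b) In (ii), each target $\R^k$ may be replaced by a metric space that is a countable union of closed sets embeddable in $\R^k$. Indeed, by Baire's theorem we can shrink $U$ until each slice maps it into one of these sets. For $k=1$, this covers slices with values in circles, finite trees and finite graphs.

(c) For $k=1$, the slices of a point cloud are the $N$ sorted lists of the values of $\phi_1,\dots,\phi_N$ on it. Adding common points to $A$ and $B$ shows that, if $d\ge2$, $N\le2d-1$ and $n\ge2^N$, these lists never determine all clouds of $n$ points.

(d) The assumption $k<d$ cannot be dropped, since for $k=d$ the identity map is enough.
\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main} (i)}

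By \cite{Kol,Fri}, there are Lipschitz functions $\psi_1,\dots,\psi_{2d+1}:Q\to\R$ such that every $f\in C(Q)$ equals $\sum_r g_r\circ\psi_r$ for some $g_r\in C(\R)$. Complete this list with zero functions to a list of length $Nk$. Group it into $N$ maps with values in $\R^k$, and rescale each map so that it is $1$-Lipschitz. The resulting slicing has property (c) of Proposition \ref{prop:equiv}, and hence (a) and (b). \qed

\subsection{Proof of Theorem \ref{thm:main} (ii)}

We use cohomological dimension modulo two. All spaces below are locally compact, separable and metrizable. We denote by $H^*$ \v{C}ech cohomology with coefficients in $\F$, and by $H_c^*$ its version with compact supports. For a nonempty space $Z$, set
\[
\dim Z:=\sup\big\{m:\ H^m_c(O)\ne0\mbox{ for some open }O\subset Z\big\},
\]
and set $\dim\emptyset:=-\infty$. This topological invariant has the following standard properties, see \cite[Chapters II and IV]{Bredon} or \cite{Dra}.
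\begin{enumerate}
\item[(D1)] If $Z'$ is open or closed in $Z$, then $\dim Z'\le\dim Z$.
\item[(D2)] If $Z$ is a countable union of compact sets $Z_i$, then $\dim Z=\sup_i\dim Z_i$.
\item[(D3)] If $\pi:Z\to Z'$ is a continuous surjection of nonempty compact spaces, then
\[
\dim Z\le\dim Z'+\sup_{z'\in Z'}\dim\pi^{-1}(z').
\]
\item[(D4)] A compact subset of $\R^m$ has dimension at most $m$, with equality if and only if its interior is nonempty.
\end{enumerate}

The next lemma says that a fibre square has at least the expected dimension, however irregular the map is. It is proved in the Appendix.

\begin{lemma}\label{lem:square}
Let $Y$ be a compact metric space with $\dim Y=D<\infty$. Let $h:Y\to\R^t$ be continuous, where $1\le t<D$. Then
\[
\dim\big\{(y,y')\in Y\times Y:\ y\ne y',\ h(y)=h(y')\big\}\ \ge\ 2D-t.
\]
\end{lemma}

Fix an $(N,k)$-slicing $\Phi$. We call a signed measure a \emph{ghost} if it is nonzero, consists of finitely many atoms of weight $\pm1$, and has image zero under every $\phi_q$. A ghost has total mass zero, so it has as many positive as negative atoms. To prove (ii), we must find a ghost in $U$ with at most $2^{N+1}$ atoms. Set
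\[
\rho_j:=d-\frac{jk}{2},\qquad 0\le j\le N.
\]
This is the number of parameters per point that should remain once $j$ slices have been imposed.

\begin{definition}
Let $U\subset Q$ be an open ball, $0\le j\le N$ and $n\ge1$. A \emph{$j$-family of size $n$ in $U$} consists of a nonempty compact set $Y\subset U^n$ and signs $\eps_1,\dots,\eps_n\in\{-1,1\}$ with the following properties, where
\[
Y_i:=\{y_i:\ y\in Y\},\qquad \sigma_y:=\sum_{i=1}^n\eps_i\delta_{y_i}\quad\mbox{for } y=(y_1,\dots,y_n)\in Y.
\]
\begin{enumerate}
\item[(F1)] The sets $Y_1,\dots,Y_n$ are pairwise disjoint.
\item[(F2)] For each $1\le q\le j$, the measure $(\phi_q)_\#\sigma_y$ does not depend on $y\in Y$.
\end{enumerate}
The $j$-family is \emph{large} if $\dim Y\ge\rho_jn$.
\end{definition}

Condition (F2) asks for constant slices rather than vanishing ones. It is therefore preserved when some of the points are frozen and then removed, which is essential in the next proof.

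\begin{proposition}\label{prop:double}
Let $0\le j<N$ and $\rho_j>k$. If $U$ contains a large $j$-family of size at most $m$, then it contains a large $(j+1)$-family of size at most $2m$.
\end{proposition}

\begin{proof}
Among all large $j$-families in $U$, choose one, $(Y,\eps)$, of the smallest size $n$. Then $n\le m$.

\smallskip
\noindent\emph{Step 1. The fibre square.} Define $h:Y\to\R^{kn}$ by
\[
h(y):=\big(\phi_{j+1}(y_1),\dots,\phi_{j+1}(y_n)\big),
\]
and let $E$ be the set of pairs $(y,y')\in Y\times Y$ with $y\ne y'$ and $h(y)=h(y')$. Since $\dim Y\ge\rho_jn>kn$, Lemma \ref{lem:square} gives
\[
\dim E\ge 2\rho_jn-kn=2\rho_{j+1}n.
\]
For a nonempty set $J\subset\{1,\dots,n\}$, let $E_J$ consist of the pairs in $E$ for which $y_i\ne y_i'$ exactly when $i\in J$. Each $E_J$ is the intersection of an open and a closed subset of $Y\times Y$, so it is locally compact. Every point of $E_J$ has a compact neighbourhood $Z$ in $E_J$ such that
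\begin{equation}\label{eq:sep}
\{y_i:\ (y,y')\in Z\}\cap\{y_i':\ (y,y')\in Z\}=\emptyset,\qquad\mbox{for all } i\in J.
\end{equation}
As $J$ varies, countably many such sets cover $E$. Dimensions are finite integers here, so (D2) provides a nonempty $J$ and a compact $Z\subset E_J$ satisfying \eqref{eq:sep} and
\begin{equation}\label{eq:Z}
\dim Z\ge2\rho_{j+1}n.
\end{equation}

\noindent\emph{Step 2. Removing the points that cancel.} Let $I:=\{1,\dots,n\}\setminus J$. Define
\[
\pi:Z\to U^{2|J|},\qquad \pi(y,y'):=\big((y_i)_{i\in J},(y_i')_{i\in J}\big),
\]
and set $Y':=\pi(Z)$. Give the coordinate $y_i$ the sign $\eps_i$, and the coordinate $y_i'$ the sign $-\eps_i$. Then $Y'$ satisfies (F1), by \eqref{eq:sep} and by (F1) for $Y$.

The measure attached to $\pi(y,y')$ is $\sigma_y-\sigma_{y'}$, because $y_i=y_i'$ for $i\in I$. Its image under $\phi_q$ vanishes for $q\le j$ by (F2), and for $q=j+1$ because $h(y)=h(y')$. Hence $Y'$ is a $(j+1)$-family of size $2|J|\le2m$.

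\smallskip
\noindent\emph{Step 3. The new family is large.} We claim that every fibre of $\pi$ over $Y'$ has dimension at most $\rho_j|I|$. If $I=\emptyset$, the fibres are points. Otherwise, fix $(u,u')\in Y'$. The map $(y,y')\mapsto(y_i)_{i\in I}$ is a homeomorphism from $\pi^{-1}(u,u')$ onto a nonempty compact set $F\subset U^{|I|}$. On this fibre,
\[
\sum_{i\in I}\eps_i\delta_{y_i}=\sigma_y-\sum_{i\in J}\eps_i\delta_{u_i},
\]
and the last sum is fixed. Thus $F$, with the signs $(\eps_i)_{i\in I}$, is a $j$-family in $U$. Its size $|I|$ is smaller than $n$, so it is not large. This means $\dim F<\rho_j|I|$, which proves the claim.

Now (D3), \eqref{eq:Z} and the identity $2\rho_{j+1}-\rho_j=\rho_j-k$ give
\[
\dim Y'\ \ge\ 2\rho_{j+1}\big(|J|+|I|\big)-\rho_j|I|\ =\ 2\rho_{j+1}|J|+(\rho_j-k)|I|\ \ge\ \rho_{j+1}\cdot2|J|.
\]
So $Y'$ is a large $(j+1)$-family.
\end{proof}

For $k=1$ and $N=2d-1$, one has $\rho_{N-1}=k$, and Proposition \ref{prop:double} just fails to handle the last slice. In that situation we show that an atom of the last slice can be moved freely while all the other slices stay fixed.

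\begin{proposition}\label{prop:move}
Assume $k<d$ and $(N+1)k\le2d$. Let $U\subset Q$ be an open ball that carries no ghost with at most $2^N$ atoms. Then there exist a closed ball $K$ of $\R^k$, an open ball $U'\subset U$, and signed measures $(\tau_s)_{s\in K}$ carried by $U\setminus U'$, such that
\[
\phi_N(U')\subset K\subset\phi_N(U)
\]
and the following holds. For distinct $s,s'\in K$, the measure $\tau_s-\tau_{s'}$ consists of at most $2^N$ atoms of weight $\pm1$, and
\begin{equation}\label{eq:move}
(\phi_q)_\#(\tau_s-\tau_{s'})=
\begin{cases}0&\mbox{if } q<N,\\ \delta_s-\delta_{s'}&\mbox{if } q=N.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
A closed ball in $U$ is a large $0$-family of size one. The assumption gives $\rho_{N-1}\ge k$, and therefore $\rho_j>k$ for $j\le N-2$. Applying Proposition \ref{prop:double} $N-1$ times, we obtain an $(N-1)$-family $(Y,\eps)$ in $U$ of size $n\le2^{N-1}$ with $\dim Y\ge kn$. After changing all the signs if necessary, $\eps_1=1$. By (F1), for distinct $y,y'\in Y$ the measure $\sigma_y-\sigma_{y'}$ is nonzero and consists of at most $2^N$ atoms of weight $\pm1$.

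Define $h:Y\to\R^{kn}$ by $h(y):=(\phi_N(y_1),\dots,\phi_N(y_n))$. If $h(y)=h(y')$ with $y\ne y'$, then $\sigma_y-\sigma_{y'}$ is a ghost, contrary to the assumption. So $h$ is a homeomorphism onto its image, and $\dim h(Y)\ge kn$. By (D4), $h(Y)$ has nonempty interior. In particular it contains a set $K\times\{b_2\}\times\dots\times\{b_n\}$, where $K\subset\R^k$ is a closed ball. For $s\in K$, put
\[
y(s):=h^{-1}(s,b_2,\dots,b_n),\qquad \tau_s:=\sigma_{y(s)}.
\]
Then \eqref{eq:move} holds. Moreover $\phi_N(y_1(s))=s$, so $K\subset\phi_N(U)$.

It remains to choose $U'$. The set
\[
V:=\{x\in U:\ \phi_N(x)\in\operatorname{int}K\}\setminus(Y_2\cup\dots\cup Y_n)
\]
is open, and by (F1) it contains $y_1(s)$ for every $s\in\operatorname{int}K$. The compact set $y_1(K)$ is homeomorphic to $K$. Its dimension is $k<d$, so its interior in $\R^d$ is empty by (D4). Hence $V\setminus y_1(K)$ is open and nonempty. Any open ball $U'$ inside it has the required properties, since every $\tau_s$ is carried by $y_1(K)\cup Y_2\cup\dots\cup Y_n$.
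\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
If $U$ carries a ghost with at most $2^N$ atoms, we are done. Otherwise, apply Proposition \ref{prop:move} to $U$, obtaining $K$, $U'$ and $(\tau_s)_{s\in K}$. Apply it again to $U'$. This gives a closed ball $K'\subset\phi_N(U')\subset K$ and measures $(\tau'_s)_{s\in K'}$ carried by $U'$. Choose distinct $s,s'\in K'$ and set
\[
\sigma:=(\tau_s-\tau_{s'})-(\tau'_s-\tau'_{s'}).
\]
By \eqref{eq:move}, both brackets are nonzero and $(\phi_q)_\#\sigma=0$ for every $q$. The first bracket is carried by $U\setminus U'$ and the second by $U'$, so they share no atom. Thus $\sigma$ is a ghost with at most $2^{N+1}$ atoms. Its positive and negative atoms form the sets $A$ and $B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (iii)}

Take $A$ and $B$ from (ii), and let $n:=|A|=|B|\le2^N$. The identity
\begin{equation}\label{eq:id}
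\sum_{a\in A}f(a)=\sum_{b\in B}f(b)
\end{equation}
holds for every $f=\sum_qg_q\circ\phi_q$, whatever the functions $g_q$ are. It passes to pointwise limits.

Choose $v\in\R^d$ such that $x\mapsto v\cdot x$ is injective on $A\cup B$. By Newton's identities, a set of $n$ real numbers is determined by its first $n$ power sums. So \eqref{eq:id} fails for $f(x)=(v\cdot x)^r$, for some $1\le r\le n$. It then fails for one of the monomials of degree $r$. \qed

\appendix
\section{Appendix}

We first recall the equivariant cohomology that is needed, see \cite[Chapters 7 and 8]{Haus} and, for compact supports, \cite{Bredon}. Fix $D\ge1$ and let $M:=2D+1$. The group $G$ of order two acts antipodally on $\Sp^M$. For a locally compact $G$-space $Z$, set
\[
Z_G:=(\Sp^M\times Z)/G,\qquad H_G^j(Z):=H^j_c(Z_G).
\]
We use only degrees $j\le 2D$, in which these groups do not change when $M$ is increased. They carry a multiplication by the class $w\in H^1(Z_G)$ of the double cover $\Sp^M\times Z\to Z_G$, and have the following properties.
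\begin{enumerate}
\item[(E1)] For a closed invariant subset $Z'\subset Z$, the sequence
\[
H^j_G(Z)\longrightarrow H^j_G(Z')\stackrel{\partial}{\longrightarrow}H_G^{j+1}(Z\setminus Z')
\]
is exact, and its maps commute with multiplication by $w$.
\item[(E2)] If the action is free, then $H_G^j(Z)\cong H^j_c(Z/G)$. This is the Vietoris--Begle theorem for the proper map $Z_G\to Z/G$, whose fibres are copies of $\Sp^M$.
\item[(E3)] If the action is trivial, the K\"unneth formula gives $H_G^j(Z)=\bigoplus_{m\le j}w^{j-m}H^m_c(Z)$.
\item[(E4)] If there is an equivariant map $Z\to\Sp^{t-1}$, then multiplication by $w^t$ is zero. Indeed, $w$ is then pulled back from $\R\mathrm{P}^{t-1}$.
\end{enumerate}

On a square $L\times L$, the group $G$ exchanges the factors, and $\Delta_L$ denotes the diagonal. We use the following classical theorem of Steenrod, see \cite[Chapters VII and VIII]{SE} or \cite[Chapter 8]{Haus}. For a finite polyhedron $L$, the image of the restriction $H_G^*(L\times L)\to H_G^*(\Delta_L)$ is spanned by the classes $w^iS(\gamma)$, where $i\ge0$, $\gamma\in H^m(L)$ for some $m\ge0$, and
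\[
S(\gamma):=w^m\gamma+w^{m-1}\mathrm{Sq}^1\gamma+\dots+\mathrm{Sq}^m\gamma.
\]
Here $\mathrm{Sq}^r:H^m(L)\to H^{m+r}(L)$ are the Steenrod squares, which are additive.

\begin{lemma}\label{lem:diag}
Let $L$ be a compact metric space and $\alpha\in H^D(L)$. If the class $w^{D-1}\alpha\in H_G^{2D-1}(\Delta_L)$ is the restriction of a class in $H_G^{2D-1}(L\times L)$, then $\alpha=0$.
\end{lemma}

\begin{proof}
Suppose first that $L$ is a finite polyhedron. The class $S(\gamma)$ has degree $2m$ for $\gamma\in H^m(L)$, so Steenrod's theorem gives
\[
w^{D-1}\alpha=\sum_{m=0}^{D-1}w^{2D-1-2m}S(\gamma_m),\qquad\gamma_m\in H^m(L).
\]
If some $\gamma_m$ is nonzero, take the least such $m$. In the decomposition (E3), the component of index $m$ of the right side is $w^{2D-1-m}\gamma_m\ne0$. That of the left side is zero, since $m<D$. Hence all the $\gamma_m$ vanish, and $\alpha=0$.

In general, write $L$ as an inverse limit of finite polyhedra $L_i$. Then $(L\times L)_G$ and $(\Delta_L)_G$ are the inverse limits of the corresponding spaces for $L_i$. By continuity of \v{C}ech cohomology, for large $i$ the class $\alpha$ is the image of some $\alpha_i\in H^D(L_i)$ such that $w^{D-1}\alpha_i$ is a restriction from $L_i\times L_i$. So $\alpha_i=0$, and $\alpha=0$.
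\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:square}]
Choose an open set $O\subset Y$ and a nonzero class $\alpha\in H^D_c(O)$. Set
\[
R:=\{(y,y')\in O\times O:\ h(y)=h(y')\}.
\]
Then $\Delta_O\subset R$ are closed invariant subsets of $O\times O$. By (D1), it is enough to prove that $\dim(R\setminus\Delta_O)\ge2D-t$. Suppose that this fails.

The action on $R\setminus\Delta_O$ is free. Its quotient is therefore a countable union of compact sets, each homeomorphic to a compact subset of $R\setminus\Delta_O$. By (D1) and (D2), the quotient has dimension less than $2D-t$, and (E2) gives
\[
H_G^{2D-t}(R\setminus\Delta_O)=0.
\]
Since $t<D$, we may form the class $w^{D-t-1}\alpha\in H_G^{2D-t-1}(\Delta_O)$. By (E1), it is the restriction of some $\beta\in H_G^{2D-t-1}(R)$.

On $(O\times O)\setminus R$, the formula
\[
(y,y')\longmapsto\frac{h(y)-h(y')}{|h(y)-h(y')|}
\]
defines an equivariant map to $\Sp^{t-1}$. For the pair $R\subset O\times O$, property (E4) thus gives $\partial(w^t\beta)=w^t\partial\beta=0$. By (E1), $w^t\beta$ is the restriction of a class $\xi\in H_G^{2D-1}(O\times O)$. The restriction of $\xi$ to $\Delta_O$ is $w^{D-1}\alpha$.

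Let $L$ be the one-point compactification of $O$, which is a compact metrizable space. Extension by zero maps $H^D_c(O)$ isomorphically onto $H^D(L)$, so it sends $\alpha$ to a nonzero class $\bar\alpha$. It also sends $\xi$ to a class in $H_G^{2D-1}(L\times L)$ whose restriction to $\Delta_L$ is $w^{D-1}\bar\alpha$. This contradicts Lemma \ref{lem:diag}.
\end{proof}

\end{document}
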